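# Clusters of Phases and the Extreme Singular Values of Generalized Random Vandermonde Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extreme singular values of the $N\times L$ matrix $V$ with entries $N^{-1/2}e^{2\pi ik_p\theta_q}$, where the phases are i.i.d. uniform and $L/N\to\beta\in(0,\infty)$. The exponents $k_p$ are distinct integers with additive energy at most $N^{3-\delta}$, for a fixed $\delta>0$. The bulk of the spectrum is then Marchenko–Pastur, but there can be outliers. We show that the extreme outliers come from clusters of boundedly many correlated columns, and we locate them by an explicit formula. For $k_p=p^2$ and $\beta<1$, both extreme singular values have random limits, given by a Poisson process whose intensity involves Gauss sums and Fresnel integrals. For $k_p=\lfloor p^\alpha\rfloor$ and $L=N$, the limit of the maximum eigenvalue of $V^*V$ climbs through $4,\frac92,\frac{16}3,\dots$ as $\alpha$ decreases to $1$, and it is random at the jumps. Finally, under the same energy condition and for $\beta>1$, the minimum singular value converges to $\sqrt\beta-1$ whether or not clusters are present.

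## 1 Introduction

For a large matrix with i.i.d. standardized entries and finite fourth moment, the extreme eigenvalues of the sample covariance matrix converge to the edges of the Marchenko–Pastur distribution. This is the Bai–Yin theorem [5]. The bulk distribution survives a great deal of dependence. It holds, for instance, for some matrices of exponentials built from only $O(N)$ random variables [1, 2]. The edges are more sensitive, since a few columns are enough to move them.

Let $k_1<\dots<k_N$ be integers, possibly depending on $N$, and let $\theta_1,\theta_2,\dots$ be independent and uniform on $\mathbb T=\mathbb R/\mathbb Z$. Write $e(x)=e^{2\pi ix}$. The *generalized random Vandermonde matrix* is
$$V(p,q):=\frac1{\sqrt N}\,e(k_p\theta_q),\qquad 1\le p\le N,\quad 1\le q\le L .$$
We let $L/N\to\beta\in(0,\infty)$ and denote the eigenvalues of $V^*V$ by $\lambda_1\le\dots\le\lambda_L$.

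The classical case is $k_p=p-1$. Its moments were found by Ryan and Debbah [17]. Tucci and Whiting [20, 21] showed that its maximum eigenvalue lies between constant multiples of $\log N/\log\log N$ and $\log N$, and that in the square case its minimum eigenvalue is exponentially small in $\sqrt N$. They introduced general exponents in [21], where they obtained the Marchenko–Pastur distribution for $k_p=2^p$ and asked about the bulk for $k_p=p^2$ and other powers.

Here we ask where the extreme eigenvalues go when the exponents are no longer consecutive. We assume that, for some fixed $\delta\in(0,1)$ and all large $N$,
$$\mathcal E_N:=\#\{(a,b,c,d):k_a+k_b=k_c+k_d\}\le N^{3-\delta}.\tag{E}$$
The additive energy $\mathcal E_N$ is the count attached in [21] to the first crossing partition. Condition (E) holds for $k_p=\lfloor p^\alpha\rfloor$ with any $\alpha>1$. It excludes the classical sequence and the primes, which we do not treat.

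Let $V_S$ consist of the columns indexed by $S$, and put
$$\psi(t):=(1+t)\Big(1+\frac\beta t\Big).$$
We prove that under (E), for every fixed integer $M>2/\delta$,
$$\lambda_L-\psi\Big(\max\Big\{\sqrt\beta,\ \max_{|S|=M}\|V_S\|^2-1\Big\}\Big)\longrightarrow0\quad\text{in probability.}\tag{1.1}$$
In particular $\lambda_L$ stays bounded. Principal submatrices were used in [20, 21] to bound $\lambda_L$ from below. Formula (1.1) says that, after applying $\psi$, submatrices of bounded size give the exact answer. Similar formulas hold for any fixed number of largest eigenvalues and, when $\beta<1$, of smallest eigenvalues (Theorems 1 and 2). When $\beta>1$, the minimum eigenvalue of $VV^*$ converges to $(\sqrt\beta-1)^2$ (Theorem 3).

These results give the limit law of $\lambda_L$ for every power $\alpha>1$ (Theorems 4 and 5). The squares are a critical case: there are about $N^2$ pairs of phases, and a quadratic Weyl sum is large on a set of measure about $N^{-2}$. For $k_p=p^2$ and $\beta<1$, the limit of $\lambda_L$ is random, with an atom at the Marchenko–Pastur edge. For $k_p=\lfloor p^\alpha\rfloor$ and $\beta=1$, the limit is $4$ if $\alpha>3/2$, and
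$$\lambda_L\longrightarrow\frac{s^2}{s-1}\qquad\text{if}\quad\frac{s+1}{s}<\alpha<\frac s{s-1},\quad s=3,4,\dots$$

To our knowledge, the best earlier upper bound under (E) is $O(\log N/\log\log N)$, from the matrix Chernoff inequality [19]. Chafaï and Tikhomirov [10], refining [18], proved Bai–Yin limits for real vectors with dependent coordinates. Their condition for the upper edge requires bounded moments of every order below $4$ for all one-dimensional marginals. For the squares this requirement is the subject of Rudin's $\Lambda(p)$ problem [16]. For $1<\alpha\le2$ and $\beta<1$, our results show that the Bai–Yin conclusion itself fails.

The function $\psi$ is the usual outlier map for finite rank perturbations [6, 7]. Outliers caused by rare local configurations are known for sparse random graphs [3]. The closest analogue of our theorem on squares is due to Diaconu [11], who found a random limit with an atom at the edge for Wigner matrices with tails of order $x^{-4}$. Those models have independent entries, whereas each column of $V$ depends on a single random number.

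Section 2 collects notation and tools. Section 3 computes the effect of the remaining columns on a cluster. Sections 4 and 5 treat the maximum and minimum eigenvalues, using a contracting recursion for the expected number of outliers that clusters do not explain. Section 6 deals with power sequences.

## 2 Preliminaries

### 2.1 Random Matrix Theory

Throughout, $N$ is large, and (E) is assumed in Sections 2–5. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. Scalars are identified with multiples of the identity, $\|\cdot\|$ is the Euclidean or operator norm, and $[n]=\{1,\dots,n\}$. We set
$$\beta_N=L/N,\qquad \ell=\log N,\qquad R=\ell^3,\qquad\eta=\ell^{-3},\qquad d=2\lceil(\log\ell)^2\rceil+1 .$$

Let $v(x)=N^{-1/2}(e(k_px))_{p\le N}$ and $v_q=v(\theta_q)$. These are unit vectors, and
$$\int_{\mathbb T}v(x)v(x)^*dx=\frac1N,\qquad v(x)^*v(y)=K(y-x),\qquad K(x):=\frac1N\sum_{p=1}^Ne(k_px).\tag{2.1}$$
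We will vary the number of columns, so we write
$$X_n=\sum_{q\le n}v_qv_q^*,\qquad G_S=V_S^*V_S,\qquad H_S=G_S-1 .$$
For $n\le2L$, the matrix Chernoff inequality [19, Theorem 1.1] gives
$$\mathbb P(\|X_n\|>R)\le N\Big(\frac{en}{NR}\Big)^R\le e^{-R}.\tag{2.2}$$

Put $\lambda_\pm=(1\pm\sqrt\beta)^2$. Let $\nu_\beta$ be the measure with density $\frac1{2\pi}\sqrt{(\lambda_+-x)(x-\lambda_-)}$ on $[\lambda_-,\lambda_+]$. It is a semicircle of mass $\beta$ centered at $1+\beta$. The Marchenko–Pastur distribution is $\mu_\beta=x^{-1}\nu_\beta+(1-\beta)_+\delta_0$. The moments $m_j$ of $\mu_{\beta_N}$ satisfy $m_0=1$ and
$$m_j=\beta_Nm_{j-1}+\sum_{a+b=j-2}m_{a+1}m_b .\tag{2.3}$$
Sums of this kind run over $a,b\ge0$. We write $\sigma_j=m_{j+1}/\beta_N$, and note that $m_j,\sigma_j\le R^j$.

The function $\psi$ maps $(\sqrt\beta,\infty)$ increasingly onto $(\lambda_+,\infty)$, and $(-\infty,-\sqrt\beta)$ increasingly onto $(-\infty,\lambda_-)$. Whenever we write $\lambda=\psi(t)$, we take $|t|>\sqrt\beta$. The Stieltjes transform of the semicircle gives
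$$\int\frac{d\nu_\beta(x)}{\psi(t)-x}=\frac\beta t .\tag{2.4}$$
Our recursions are governed by the function
$$\rho(t):=\frac{\beta\psi(t)}{(t+\beta)^2}=1-\frac{t^2-\beta}{t(t+\beta)} .\tag{2.5}$$

### 2.2 Clusters

Let $\gamma=N^{-\delta/8}$ and $U=\{x\in\mathbb T:|K(x)|>\gamma\}$. Since $\int|K|^4=\mathcal E_N/N^4$, the measure of $U$ satisfies
$$|U|\le\gamma^4/N.\tag{2.6}$$
Join two indices $i,j\in[n]$ when $\theta_i-\theta_j\in U$. The connected components of this graph are the *clusters*. A union of clusters is called *isolated*.

For $n=L$, let $\tau_1\le\dots\le\tau_L$ be the eigenvalues of $\bigoplus_CH_C$, where $C$ runs over the clusters. Note that $\tau_1\ge-1$. If $S$ is isolated, then
$$\Big\|H_S-\bigoplus_{C\subset S}H_C\Big\|\le|S|\gamma.\tag{2.7}$$

**Lemma 1.** *A given set of $s$ indices is connected with probability at most $s^{s-2}|U|^{s-1}$. For fixed $M$ and $n\le2L$, the probability that some cluster has more than $M$ elements is $O(N^{1-M\delta/2})$.*

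*Proof.* The phase differences along the edges of a tree are independent and uniform, and there are $s^{s-2}$ trees on $s$ vertices. A cluster with more than $M$ elements contains a connected set of size $M+1$. Now use (2.6) and the union bound. ∎

### 2.3 Concentration and Poisson Approximation

The next lemma is a standard moment form of the Efron–Stein inequality; compare [8].

**Lemma 2.** *Let $Z,Z_1,\dots,Z_n$ be bounded functions of $\theta_1,\dots,\theta_n$, where $Z_i$ does not depend on $\theta_i$. For $p\ge2$,*
$$\|Z-\mathbb EZ\|_{L^p}\le2p^2\Big\|\Big(\sum_i|Z-Z_i|^2\Big)^{1/2}\Big\|_{L^p}.$$

*Proof.* Let $\mathbb E_i$ be conditional expectation given $\theta_1,\dots,\theta_i$. The martingale differences of $Z$ are $D_i=(\mathbb E_i-\mathbb E_{i-1})(Z-Z_i)$. Burkholder's inequality [9] bounds the left side by $(p-1)\|(\sum|D_i|^2)^{1/2}\|_{L^p}$. The dual Doob inequality [12] states that $\|\sum\mathbb E_ig_i\|_{L^r}\le r\|\sum g_i\|_{L^r}$ for $g_i\ge0$ and $r\ge1$, and likewise for $\mathbb E_{i-1}$. Apply it with $r=p/2$ and $g_i=|Z-Z_i|^2$, after Jensen's inequality. ∎

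**Lemma 3.** *Fix $s\ge2$. Let $\mathcal B_N\subset\mathbb T^s$ be invariant under permutations, with $N^s|\mathcal B_N|\to\Lambda<\infty$. Suppose that there are sets $W_N$ of measure $O(N^{-s/(s-1)})$ such that $x_i-x_j\in W_N$ whenever $x\in\mathcal B_N$ and $i\neq j$. Then the number of $s$-subsets of $[L]$ whose phases lie in $\mathcal B_N$ converges in law to a Poisson variable of mean $\beta^s\Lambda/s!$.*

*Proof.* Let $Z_S$ be the indicator for the subset $S$. By the Chen–Stein bound [4, Theorem 1], it suffices that
$$\sum_{S\cap S'\ne\emptyset}\mathbb EZ_S\,\mathbb EZ_{S'}+\sum_{S\cap S'\ne\emptyset,\ S\ne S'}\mathbb EZ_SZ_{S'}\to0 .$$
The first sum is $O(1/N)$. In the second, the pairs with $|S\cup S'|=s+j$, where $j\ge1$, contribute $O(N^{s+j}|W_N|^{s+j-1})=O(N^{-j/(s-1)})$. ∎

## 3 Moments and the Schur Complement of a Cluster

### 3.1 Moments

Let $X=Y+vv^*$, where $Y$ is Hermitian and $v$ is a unit vector. Telescoping gives
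$$v^*X^j=v^*Y^j+\sum_{a+b=j-1}(v^*X^av)\,v^*Y^b.\tag{3.1}$$
Hence $v^*X^jv$ is a sum of $2^j$ monomials in the numbers $v^*Y^bv$. Each monomial has at most $j+1$ factors, whose exponents $b$ add up to at most $j$. By (2.3), replacing every $v^*Y^bv$ by $m_b$ produces $\sigma_j$. Therefore, if $\|Y\|\le R$,
$$|v^*X^jv-\sigma_j|\le R^{2j}\max_{b\le j}|v^*Y^bv-m_b|.\tag{3.2}$$

For $x\in\mathbb T$, let
$$X_{n,x}=\sum_{q\le n}\mathbf 1\{\theta_q-x\notin U\}\,v_qv_q^*$$
be the matrix from which the columns correlated with $v(x)$ have been removed.

**Lemma 4.** *Uniformly for $|n-L|\le\sqrt N$, $0\le j\le d$, $x\in\mathbb T$ and deterministic $w$ with $\|w\|\le1$, both*
$$\|\mathbb EX_n^j-m_j\|\qquad\text{and}\qquad\|v(x)^*X_{n,x}^jw-m_j\,v(x)^*w\|_{L^\ell}$$
*are at most $\gamma N^{o(1)}$.*

*Proof.* Let $\varepsilon_j$ be the least number, not smaller than $\gamma$, that bounds both quantities for all degrees up to $j$, all $x,w$, and all $|n-L|\le2\sqrt N-j$. Then $\varepsilon_0=\gamma$. We show that $\varepsilon_j\le R^{6j}\varepsilon_{j-1}$ for $1\le j\le d$. This suffices, because $d^2\log R=o(\ell)$.

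Write $\varepsilon=\varepsilon_{j-1}$. Every random variable below is bounded by $N^{3d}$. By (2.2), the event $\|X_n\|>R$ contributes at most $1/N$ to its $L^\ell$ norm, and we absorb these contributions without further mention.

*The mean.* A common translation of the phases conjugates $X_n$ by $\operatorname{diag}(e(k_py))$ and preserves its law. Since the $k_p$ are distinct, $\mathbb EX_n^j$ is diagonal.

Put $v=v_n$, $Y=X_{n-1}$ and $\xi_a=v^*X_n^av$. Given $\theta_n=x$, we have $Y=X_{n-1,x}$ except with probability $n|U|\le\gamma^2$. Thus $\|v^*Y^bv-m_b\|_{L^2}\le4R^b\varepsilon$ for $b<j$. By (3.2),
$$\|\xi_a-\sigma_a\|_{L^2}\le R^{3j}\varepsilon\qquad(a\le j-2).$$
Let $\mathbf e$ be a coordinate vector. Exchangeability and (3.1) give
$$\mathbb E\,\mathbf e^*X_n^j\mathbf e=n\,\mathbb E[\mathbf e^*vv^*Y^{j-1}\mathbf e]+n\sum_{a+b=j-2}\mathbb E[\xi_a\,\mathbf e^*vv^*Y^b\mathbf e].$$
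Here $|\mathbf e^*v|=N^{-1/2}$, and $\|v^*Y^b\mathbf e\|_{L^2}\le2R^bN^{-1/2}$ by (2.1). By Cauchy–Schwarz, replacing each $\xi_a$ by $\sigma_a$ costs $O(jR^{4j}\varepsilon)$. After this replacement we average over $v$ and obtain
$$\frac nN\Big(m_{j-1}+\sum_{a+b=j-2}\sigma_am_b\Big)+O(jR^j\varepsilon)=\frac nL\,m_j+O(jR^j\varepsilon).$$
Since $n/L=1+O(N^{-1/2})$, it follows that
$$\|\mathbb EX_n^j-m_j\|\le R^{4j+1}\varepsilon.\tag{3.3}$$

*The fluctuation.* Put $u_i=\mathbf 1\{\theta_i-x\notin U\}v_i$, $A=X_{n,x}$ and $A_i=A-u_iu_i^*$. Let $Z=v(x)^*A^jw$ and $Z_i=v(x)^*A_i^jw$. Then
$$Z-Z_i=\sum_{a+b=j-1}\big(v(x)^*A_i^au_i\big)\big(u_i^*A^bw\big),\qquad\sum_i|u_i^*A^bw|^2\le\|A\|^{2b+1}.$$
The matrix $A_i$ is independent of $u_i$ and has the law of $X_{n-1,x}$. Also $|v(x)^*u_i|\le\gamma$. The induction hypothesis, applied with $w=u_i$, yields
$$\Big\|\max_i|v(x)^*A_i^au_i|\Big\|_{L^\ell}\le n^{1/\ell}(\varepsilon+R^a\gamma)\le6R^a\varepsilon .$$
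Lemma 2 now gives $\|Z-\mathbb EZ\|_{L^\ell}\le R^{j+1}\varepsilon$. Finally, $\mathbb P(A\ne X_n)\le\gamma^2$, so $|\mathbb EZ-\mathbb E\,v(x)^*X_n^jw|\le3R^j\varepsilon$. Together with (3.3), this closes the induction. ∎

**Corollary 1.** *The expected eigenvalue distribution of $VV^*$ converges to $\mu_\beta$. Each fixed nonempty open subinterval of $(\lambda_-,\lambda_+)$ contains w.o.p. at least $cN$ eigenvalues, for some $c>0$.*

*Proof.* The first claim follows from Lemma 4 by the method of moments. Changing one phase is a perturbation of rank at most two, so it changes the number of eigenvalues in an interval by at most four. The bounded differences inequality gives the second claim. ∎

### 3.2 The Truncated Schur Complement

Fix a closed set $J\subset\mathbb R$ disjoint from $[\lambda_-,\lambda_+]$. Call $(\lambda,I)$ *admissible* if $I$ is a Borel set and $(\lambda-\eta,\lambda+\eta)\subset I\subset J$. Define
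$$f_{\lambda,I}(x)=\frac1{\lambda-x}\quad\text{for }x\notin I,\qquad f_{\lambda,I}(x)=0\quad\text{for }x\in I .$$

**Lemma 5.** *Fix $M$. Let $0\le c\le M$, and let $\nu$ be a positive measure such that $|\int x^jd\nu-c\,m_{j+1}|\le\gamma^{1/3}$ for $0\le j<d$. Then*
$$\int f_{\lambda,I}\,d\nu=\frac{c\beta}t+o(1),\qquad\lambda=\psi(t),$$
*uniformly in $\nu$, $c$ and admissible $(\lambda,I)$.*

*Proof.* Choose $\epsilon>0$ so that $\Sigma=[\lambda_--\epsilon,\lambda_++\epsilon]$ is disjoint from $J$. The integer $d-1$ is even, and
$$\int(x-1-\beta_N)^{d-1}d\nu\le M\beta_N(2\sqrt{\beta_N})^{d-1}+(2+\beta_N)^{d-1}\gamma^{1/3}.$$
Markov's inequality gives $\nu(\Sigma^c)\le Ce^{-c'd}+C^d\gamma^{1/3}\le\ell^{-4}$, with constants $C,c'>0$. Since $|f_{\lambda,I}|\le\ell^3$, the set $\Sigma^c$ contributes at most $1/\ell$.

Along any subsequence on which $c\to c_\infty$, the method of moments gives $\nu\to c_\infty\nu_\beta$ weakly. On $\Sigma$, the functions $(\lambda-x)^{-1}$ with $\lambda\in J$ are uniformly bounded and uniformly Lipschitz. The claim follows from (2.4). ∎

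For $S\subset[n]$ and $S^c=[n]\setminus S$, write
$$G=G_{[n]}=\begin{pmatrix}G_S&B^*\\B&G'\end{pmatrix},\qquad B=V_{S^c}^*V_S,\qquad Y=V_{S^c}V_{S^c}^*,$$
and define
$$\Phi_S(\lambda,I):=\lambda-G_S-B^*f_{\lambda,I}(G')B .$$
If $G'$ has no spectrum in $I$, this is the Schur complement of $\lambda-G'$ in $\lambda-G$.

**Proposition 1.** *Fix $M$ and $J$, and let $|n-L|\le\sqrt N/2$. With overwhelming probability, uniformly over isolated sets $S\subset[n]$ with $|S|\le M$ and admissible $(\lambda,I)$ with $\lambda=\psi(t)$,*
$$\Phi_S(\lambda,I)=\Big(1+\frac\beta t\Big)(t-H_S)+o(1).\tag{3.4}$$
*Moreover, if $\{q\}$ is a cluster, then*
$$v_q^*f_{\lambda,I}(X_n)v_q=\frac1t+o(1).\tag{3.5}$$

*Proof.* Fix $S$ and condition on its phases. If $S$ is isolated and $i\in S$, no column outside $S$ is removed when the truncation is made at $x=\theta_i$. Apply Lemma 4 to the columns outside $S$, with this $x$ and with $w=v_{i'}$ for $i'\in S$. By Markov's inequality, an error larger than $\gamma^{1/2}$ has probability at most $(\gamma^{1/2}N^{o(1)})^\ell$. A union bound shows that w.o.p., for all isolated $S$ with $|S|\le M$,
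$$\|V_S^*Y^jV_S-m_jG_S\|\le M\gamma^{1/2}\qquad(0\le j\le d).\tag{3.6}$$

We have $B^*(G')^jB=V_S^*Y^{j+1}V_S$. For a unit vector $a$, the spectral measure of $G'$ at $Ba$ therefore satisfies Lemma 5 with $c=a^*G_Sa$. Hence $B^*f_{\lambda,I}(G')B=(\beta/t)G_S+o(1)$, which gives (3.4).

For (3.5), apply Lemma 5 with $c=1$ to $\beta_N$ times the spectral measure of $X_n$ at $v_q$. Its hypothesis follows from (2.2), (3.2) and (3.6). ∎

## 4 Maximum Eigenvalue

### 4.1 Upper Bound

We first bound the mass that outlying eigenvectors can place on a set $S$. The bound is deterministic and has no additive error, which will allow us to iterate it.

**Lemma 6.** *Let $I'$ be a Borel set and $\omega\ge0$ a function. Suppose that, for every eigenvalue $\lambda\in I'$ of $G$, the pair $(\lambda,I)$ is admissible, $\Phi_S(\lambda,I)$ is invertible, and $\omega(\lambda)\|\Phi_S(\lambda,I)^{-1}\|^2\le\kappa$. Then*
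$$\sum_{q\in S}\big[(\omega\mathbf 1_{I'})(G)\big]_{qq}\le\kappa\sum_{q\in S}v_q^*\,Y\mathbf 1_I(Y)\,v_q .$$

*Proof.* Let $Q=\mathbf 1_I(G')$, and let $(a,b)$ be an eigenvector of $G$ with eigenvalue $\lambda\in I'$. The second block row reads $(\lambda-G')b=Ba$, so $(1-Q)b=f_{\lambda,I}(G')Ba$. Substituting into the first block row gives
$$\Phi_S(\lambda,I)\,a=B^*Qb .$$
Thus $\omega(\lambda)\|a\|^2\le\kappa\|B^*Qb\|^2$. Sum over an orthonormal basis of eigenvectors with eigenvalues in $I'$. Since $\sum bb^*\preceq1$, the right sides add up to at most
$$\kappa\operatorname{Tr}(B^*QB)=\kappa\operatorname{Tr}\big(V_S^*Y\mathbf 1_I(Y)V_S\big).\qquad∎$$

**Proposition 2.** *Fix $\sqrt\beta<t'<t''$, and let $|n-L|\le\sqrt N/4$. With overwhelming probability, if $H_C\preceq t'$ for every cluster $C$ of $[n]$, then $\|G_{[n]}\|<\psi(t'')$.*

*Proof.* Fix $D$. By Lemma 1 there is $M$ such that all clusters have size at most $M$, except with probability $O(N^{-D})$. Choose $t_0\in(t',t'')$ and set
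$$I_j=[\psi(t_0)+j\eta,\infty),\qquad J=I_0,\qquad\omega(\lambda)=\lambda\quad(\lambda\ge0).$$
Let $\mathcal A_n$ be the event that $H_C\preceq t'$ for all clusters of $[n]$. Define
$$\mathcal N_j(n)=\mathbb E\big[\mathbf 1_{\mathcal A_n}\operatorname{Tr}(\omega\mathbf 1_{I_j})(G_{[n]})\big].$$

Let $|n-L|\le\sqrt N/2$. On $\mathcal A_n$, outside an event of probability $O(N^{-D})$, we apply Lemma 6 to each cluster with $I=I_j$ and $I'=I_{j+1}$. For a singleton, (3.4) gives $\Phi=t+\beta+o(1)$, so we may take
$$\kappa=\kappa_1:=\frac{1+o(1)}\beta\,\sup_{t\ge t_0}\rho(t).$$
By (2.5), this supremum is less than $1$. For a larger cluster, $\Phi\succeq t-t'-o(1)$. The function $\psi(t)/(t-t')^2$ is bounded on $[t_0,\infty)$, so a constant $\kappa=\kappa_2$ suffices.

Now take expectations. Fix $S$ with $|S|=s$. If $S$ is a cluster and $\mathcal A_n$ holds, then $S$ is connected and the phases outside $S$ satisfy the condition defining $\mathcal A_{n-s}$. The right side of Lemma 6 is nonnegative, so we may keep only these two restrictions.

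Connectedness depends only on the phase differences within $S$. Given those differences and the phases outside $S$, each $\theta_q$ with $q\in S$ is still uniform. By (2.1), the conditional mean of $v_q^*Y\mathbf 1_{I_j}(Y)v_q$ is
$$\frac1N\operatorname{Tr}\big(G'\mathbf 1_{I_j}(G')\big)\le\frac1N\operatorname{Tr}(\omega\mathbf 1_{I_j})(G').\tag{4.1}$$
Summing over $S$ and using Lemma 1, we obtain
$$\mathcal N_{j+1}(n)\le\frac{n\kappa_1}N\,\mathcal N_j(n-1)+\frac{\kappa_2}N\sum_{s=2}^M\binom ns\big(s|U|\big)^{s-1}\mathcal N_j(n-s)+O(N^{1-D}).\tag{4.2}$$
The first coefficient tends to $\sup_{t\ge t_0}\rho(t)<1$. The others are $O(\gamma^4)$ by (2.6). Hence, for a constant $\rho_0<1$,
$$\mathcal N_{j+1}(n)\le\rho_0\max_{1\le s\le M}\mathcal N_j(n-s)+O(N^{1-D}).$$

Starting from $|n-L|\le\sqrt N/4$, we can iterate this $h=\lceil\ell^2\rceil$ times within the allowed range of $n$. Since $\mathcal N_0=O(N)$, we get $\mathcal N_h(n)=O(N^{1-D})$. Finally $h\eta\to0$, so $I_h\supset[\psi(t''),\infty)$. Markov's inequality completes the proof, as $D$ was arbitrary. ∎

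### 4.2 Location of the Outliers

**Theorem 1.** *Assume (E) and $L/N\to\beta\in(0,\infty)$. For fixed $r\ge1$ and $\epsilon>0$, with overwhelming probability*
$$\Big|\lambda_{L+1-r}-\psi\big(\max\{\tau_{L+1-r},\sqrt\beta\}\big)\Big|\le\epsilon .$$

*Proof.* Fix $D$ and $M$ as in the previous proof, and work on the event that all clusters have size at most $M$. For fixed $\sqrt\beta<t'<t$, we prove that outside a further event of probability $O(N^{-D})$,
$$\tau_{L+1-r}\le t'\ \Longrightarrow\ \lambda_{L+1-r}<\psi(t),\tag{4.3}$$
$$\tau_{L+1-r}\ge t\ \Longrightarrow\ \lambda_{L+1-r}>\psi(t').\tag{4.4}$$

For (4.3), let $S$ be the union of the clusters $C$ for which $H_C$ has an eigenvalue above $t'$. There are at most $r-1$ of them. Choose $t''\in(t',t)$. By a union bound, Proposition 2 holds simultaneously for the complements of all sets of size at most $rM$. Thus $\|G'\|<\psi(t'')$, and we are done if $S$ is empty.

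Otherwise take $\lambda=\psi(t)$ and $I=[\lambda-\eta,\infty)$. Then $\lambda-G'$ is positive definite, and $\Phi_S(\lambda,I)$ is its Schur complement. By (3.4) and (2.7), this complement has at most $r-1$ nonpositive eigenvalues. By additivity of inertia, the same holds for $\lambda-G$. This proves (4.3).

For (4.4), let $S$ be a union of at most $r$ clusters that together have at least $r$ eigenvalues in $[t,\infty)$. Take $\lambda=\psi(t')$ and $I=[\lambda-\eta,\infty)$. By (3.4) and (2.7), $\Phi_S(\lambda,I)$ is negative definite on a subspace of dimension $r$. For $w=(a,f_{\lambda,I}(G')Ba)$, direct multiplication gives
$$w^*(\lambda-G)w=a^*\Phi_S(\lambda,I)\,a .$$
The min–max principle now proves (4.4).

Since $\tau_L\le M-1$, it remains to apply (4.3) and (4.4) to consecutive points of a sufficiently fine finite grid in $(\sqrt\beta,\sqrt\beta+M]$. If $\tau_{L+1-r}$ lies below the second grid point, the required lower bound comes from Corollary 1. ∎

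**Corollary 2.** *Under (E), formula (1.1) holds for every fixed integer $M>2/\delta$.*

*Proof.* With probability tending to one, every cluster is contained in a set of size $M$. For any set $S$ of that size, $H_S$ is within $M\gamma$ of a principal submatrix of $\bigoplus_CH_C$. Hence $\max_{|S|=M}\|V_S\|^2=1+\tau_L+o(1)$. ∎

## 5 Minimum Eigenvalue

If $\beta=1$, the minimum singular value tends to zero by Corollary 1. The other two cases behave differently from each other.

### 5.1 Fewer Columns than Rows

**Theorem 2.** *Assume (E) and $0<\beta<1$. For fixed $r\ge1$ and $\epsilon>0$, with overwhelming probability*
$$\Big|\lambda_r-\psi\big(\min\{\tau_r,-\sqrt\beta\}\big)\Big|\le\epsilon .$$

*Proof.* The interval $[0,\lambda_-)$ corresponds to $t\in[-1,-\sqrt\beta)$, where $1+\beta/t\ge1-\sqrt\beta>0$. We first prove the analogue of Proposition 2: for $-1<t''<t'<-\sqrt\beta$, w.o.p. the condition $H_C\succeq t'$ for all clusters implies $G_{[n]}\succ\psi(t'')$.

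Let $\mathcal A_n$ now denote this condition. Choose $t_0\in(t'',t')$, and define $\mathcal N_j(n)$ as before, with
$$I_j=(-\infty,\psi(t_0)-j\eta],\qquad\omega\equiv\psi(t_0).$$
Inequality (4.1) remains true, since $\lambda\le\omega(\lambda)$ on $I_j$. For $-1\le t\le t_0$ we have $|t+\beta|\ge|t_0+\beta|$. A singleton therefore satisfies Lemma 6 with $\kappa_1=(1+o(1))\rho(t_0)/\beta$, and $\rho(t_0)<1$ by (2.5). For larger clusters,
$$-\Phi\succeq(1-\sqrt\beta)(t'-t_0)-o(1),$$
so $\kappa_2$ is again a constant. Thus (4.2) holds, and its iteration proves the claim.

Now repeat the two arguments in Theorem 1 with $G-\lambda$ and $-\Phi_S$ in place of $\lambda-G$ and $\Phi_S$, taking $I=(-\infty,\lambda+\eta]$. For $-1<t<t'<-\sqrt\beta$, they give
$$\tau_r\ge t'\Longrightarrow\lambda_r>\psi(t),\qquad\tau_r\le t\Longrightarrow\lambda_r<\psi(t').$$
A finite grid finishes the proof. At its right end we use Corollary 1, and at its left end we use $\tau_r\ge-1$ and $\lambda_r\ge0=\psi(-1)$. ∎

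### 5.2 More Columns than Rows

In this case $\rho>1$ between zero and the lower edge. We therefore run the recursion in the opposite direction, by adding a column.

**Theorem 3.** *Assume (E) and $\beta>1$. For every $\epsilon>0$, with overwhelming probability the minimum eigenvalue of $VV^*$ is within $\epsilon$ of $(\sqrt\beta-1)^2$.*

*Proof.* Corollary 1 gives the upper bound. For the lower bound, fix $t_0\in(-\beta,-\sqrt\beta)$ and set $I_j=(-\infty,\psi(t_0)-j\eta]$. Define $\mathcal N_j(n)=\mathbb E\operatorname{Tr}\mathbf 1_{I_j}(X_n)$. With $v=v_{n+1}$, (2.1) gives
$$\mathcal N_{j+1}(n)=N\,\mathbb E\big[v^*\mathbf 1_{I_{j+1}}(X_n)v\big].\tag{5.1}$$
Let $u$ be an eigenvector of $X_n$ with eigenvalue $\lambda=\psi(t)\in I_{j+1}$, and write $f=f_{\lambda,I_j}$.

Suppose first that $\{n+1\}$ is a cluster of $[n+1]$, and let $Q=\mathbf 1_{I_j}(X_{n+1})$. From $(\lambda-X_{n+1})u=-vv^*u$ we get
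$$\big(1+v^*f(X_{n+1})v\big)\,v^*u=v^*Qu .$$
By (3.5), the factor in parentheses is w.o.p. at least $1+1/t_0-o(1)>0$. By exchangeability,
$$\mathbb E\,v^*Qv=\frac{\mathbb E\operatorname{Tr}(X_{n+1}Q)}{n+1}\le\frac{\psi(t_0)}{n+1}\,\mathcal N_j(n+1).$$
Sum over an orthonormal basis of such eigenvectors $u$. This case contributes to (5.1) at most
$$\frac{(1+o(1))\,\psi(t_0)}{\beta(1+1/t_0)^2}\,\mathcal N_j(n+1)+O(N^{-D})=\frac{1+o(1)}{\rho(t_0)}\,\mathcal N_j(n+1)+O(N^{-D}).$$

Suppose next that $n+1$ has a neighbor, say $n$. Put $Y=X_{n-1}$ and $Q=\mathbf 1_{I_j}(Y)$. Then
$$(1-Q)u=f(Y)v_n\,(v_n^*u),\qquad-\eta^{-1}\preceq f(Y)\preceq0 .$$
Multiplying by $v_n^*$ gives $|v_n^*u|\le|v_n^*Qu|$. Multiplying by $v^*$ then gives $|v^*u|\le|v^*Qu|+\eta^{-1}|v_n^*Qu|$. Hence
$$v^*\mathbf 1_{I_{j+1}}(X_n)v\le2v^*Qv+2\eta^{-2}v_n^*Qv_n .$$
Given $Y$ and $\theta_{n+1}-\theta_n$, each of these two phases is uniform. Summing over the possible neighbors, this case contributes at most $4n|U|\eta^{-2}\mathcal N_j(n-1)$. The coefficient tends to zero by (2.6).

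Since $\rho(t_0)>1$ by (2.5), there is a constant $\rho_0<1$ such that
$$\mathcal N_{j+1}(n)\le\rho_0\max\{\mathcal N_j(n-1),\mathcal N_j(n+1)\}+O(N^{-D}).$$
After $h=\lceil\ell^2\rceil$ iterations, $\mathcal N_h(L)=O(N^{-D})$. Thus w.o.p. there is no eigenvalue below $\psi(t_0)-o(1)$. Taking $t_0$ close to $-\sqrt\beta$ completes the proof. ∎

## 6 Power Sequences

It remains to find the clusters for $k_p=\lfloor p^\alpha\rfloor$. Define
$$F_\alpha(u)=\int_0^1e(uy^\alpha)\,dy .$$
This function is real analytic, satisfies $|F_\alpha|\le F_\alpha(0)=1$, and tends to zero as $|u|\to\infty$.

### 6.1 The Squares

For $(a,q)=1$, the modulus of the Gauss sum $q^{-1}\sum_{b=1}^qe(ab^2/q)$ is
$$g_q=\begin{cases}q^{-1/2},&q\text{ odd},\\0,&q\equiv2\pmod4,\\(2/q)^{1/2},&4\mid q.\end{cases}$$
With $\varphi$ denoting Euler's function, put
$$\Lambda(t)=\sum_{q\ge1}\varphi(q)\,\big|\{u\in\mathbb R:g_q|F_2(u)|>t\}\big|,\qquad t>0 .$$
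Only finitely many terms are nonzero. The level sets of $|F_2|$ are null, so $\Lambda$ is continuous. It is positive on $(0,1)$, with $\Lambda(0+)=\infty$ and $\Lambda(1)=0$. Let $T_1>T_2>\cdots$ be the points of the Poisson process on $(0,1)$ whose mean number of points above $t$ is $\beta^2\Lambda(t)/2$.

**Theorem 4.** *Let $k_p=p^2$ and $L/N\to\beta\in(0,\infty)$. Jointly for any fixed number of indices $r$,*
$$\lambda_{L+1-r}\Rightarrow\psi\big(\max\{T_r,\sqrt\beta\}\big).$$
*If $\beta<1$, this holds jointly with $\lambda_r\Rightarrow\psi\big(-\max\{T_r,\sqrt\beta\}\big)$.*

*Proof.* The divisor bound for $a^2-b^2=n$ gives $\mathcal E_N\le N^{2+o(1)}$. Take $\delta=1/2$. Then $|U|\le\gamma^{-4}\int|K|^4\le N^{-7/4+o(1)}$, so $L^3|U|^2\to0$. With probability tending to one, every cluster is a singleton or a pair. A pair $\{i,j\}$ contributes the eigenvalues $\pm|K(\theta_i-\theta_j)|$ to the list $\tau_1,\dots,\tau_L$.

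By Dirichlet's theorem, every $x$ can be written as $a/q+y$ with $(a,q)=1$, $q\le N$ and $|y|\le1/(qN)$. The major arc approximation [22, Theorem 4.1] gives
$$|K(x)|=g_q|F_2(N^2y)|+O\big(N^{-1}q^{1/2+\epsilon}(1+N^2|y|)^{1/2}\big).$$
For small $\epsilon$, the error is $O(N^{-1/3})$. For fixed $t>0$, the inequality $|K(x)|>t$ thus forces $q$ and $N^2|y|$ to be bounded. The corresponding arcs are disjoint for large $N$, and so
$$N^2\,\big|\{x:|K(x)|>t\}\big|\to\Lambda(t).$$

Apply Lemma 3 with $s=2$. The number of values $|K(\theta_i-\theta_j)|$, $i<j$, in any finite union of intervals bounded away from zero has the required Poisson limit, and its mean converges. By Kallenberg's criterion [15], convergence of these means and void probabilities implies convergence to the simple point process $\{T_r\}$. Therefore $\tau_{L+1-r}$ and $-\tau_r$ converge jointly to the same variable $T_r$. Theorems 1 and 2 finish the proof. ∎

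*Remark.* For $\beta\ge1$ we get $\lambda_L\to\lambda_+$, because $T_1<1$. For $\beta<1$, the limit of $\lambda_L$ has an atom at $\lambda_+$ of mass $\exp(-\beta^2\Lambda(\sqrt\beta)/2)$, which lies strictly between $0$ and $1$. In that case both extreme eigenvalues have random limits, but $\lambda_1+\lambda_L\to2(1+\beta)$ in probability.

### 6.2 Other Powers

**Lemma 7.** *Let $\alpha>1$ be a noninteger, $k_p=\lfloor p^\alpha\rfloor$ and $0<\epsilon<\min\{1,\alpha-1\}$. There is $c>0$ such that*
$$K(x)=F_\alpha(N^\alpha x)+O(N^{\epsilon-1})\quad\text{for }|x|\le N^{\epsilon-\alpha},$$
$$|K(x)|\le N^{-c}\quad\text{for }N^{\epsilon-\alpha}\le|x|\le\tfrac12 .$$

*Proof.* In the first range, removing the integer part costs $O(|x|)$. Replacing the Riemann sum by an integral costs $O(|x|N^{\alpha-1})$.

For the second range we use van der Corput's estimate [13, Theorem 2.9]. If $k\ge2$ and $|f^{(j)}|\asymp AP^{-j}$ for $1\le j\le k$ on a subinterval of $(P,2P]$, then the sum of $e(f(p))$ over that subinterval is
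$$O\big(P(A/P^k)^{1/(2^k-2)}+P/A\big).$$
Let $f(y)=\xi y^\alpha$ with $N^{\epsilon-\alpha}\le|\xi|\le2N$. Discard $p\le N^{1-\epsilon/(2\alpha)}$ and split the rest dyadically. On each piece, $A=|\xi|P^\alpha$ lies in $[N^{\epsilon/2},2P^{\alpha+2}]$. Taking $k>\alpha+2$, we find $c_1>0$ such that
$$\sum_{p\le N}e(\xi p^\alpha)=O(N^{1-c_1}).\tag{6.1}$$

Let $\{y\}$ be the fractional part of $y$. Uniformly for $|x|\le1/2$, the truncated Fourier expansion reads
$$e(-x\{y\})=\sum_{|h|\le N}c_h(x)e(hy)+O\Big(\min\Big\{1,\frac1{N\operatorname{dist}(y,\mathbb Z)}\Big\}\Big),$$
with $c_h(x)=O(1/(1+|h|))$. Insert this into $e(x\lfloor p^\alpha\rfloor)=e(xp^\alpha)e(-x\{p^\alpha\})$. By (6.1) with $\xi=x+h$, the main terms contribute $O(N^{-c_1}\ell)$ to $K(x)$.

By (6.1) and the Erdős–Turán inequality, the proportion of $p\le N$ with $\operatorname{dist}(p^\alpha,\mathbb Z)\le N^{-1/2}$ is $O(N^{-1/2}+N^{-c_1}\ell)$. The error terms therefore contribute at most this amount, up to a constant. ∎

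**Theorem 5.** *Let $k_p=\lfloor p^\alpha\rfloor$ with $\alpha>1$ and $\alpha\ne2$, let $L/N\to\beta\in(0,\infty)$, and put $s=\lfloor\alpha/(\alpha-1)\rfloor$. Then (E) holds, and the following are true.*

*(i) If $\alpha/(\alpha-1)$ is not an integer, then $\lambda_L\to\psi(\max\{s-1,\sqrt\beta\})$ in probability.*

*(ii) If $\alpha=s/(s-1)$ with $s\ge3$, then $\lambda_L\Rightarrow\psi(\max\{T,\sqrt\beta\})$. Here $T$ takes values in $[s-2,s-1]$, and for $t>s-2$,*
$$\mathbb P(T\le t)=\exp\Big(-\frac{\beta^s}{s!}\Lambda_s(t)\Big),$$
*where $\Lambda_s(t)$ is the volume of the set of $(u_2,\dots,u_s)\in\mathbb R^{s-1}$ for which, with $u_1=0$,*
$$\big\|\big(F_\alpha(u_j-u_i)\big)_{i,j=1}^s\big\|>1+t .$$
*This limit is not constant if $\beta<(s-1)^2$.*

*Proof.* By Theorem 1, it suffices to verify (E) and find the limit of $\tau_L$.

Suppose first that $\alpha\ge3$ is an integer, so $s=1$. Hua's lemma ([14]; [22, Lemma 2.5]) gives $\int|K|^4\le N^{-2+o(1)}$ and $\int|K|^8\le N^{-3+o(1)}$. Thus (E) holds with $\delta=1/2$, and $L^2|U|\le L^2\gamma^{-8}\int|K|^8\to0$. Hence $\tau_L=0$ with probability tending to one.

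Now let $\alpha$ be a noninteger. Since $s\alpha>s+1$, we can choose $\epsilon$ in Lemma 7 so that $s(\alpha-\epsilon)>s+1$. Using $\int|K|^2=1/N$, we obtain
$$\int|K|^4\le2N^{\epsilon-\alpha}+N^{-1-2c}.$$
So (E) holds for every sufficiently small $\delta$. Taking also $\delta<8c$ gives $U\subset[-N^{\epsilon-\alpha},N^{\epsilon-\alpha}]$, and then $L^{s+1}|U|^s\to0$. With probability tending to one, all clusters have size at most $s$, and $\tau_L\le s-1$.

For a lower bound, let $s'$ be an integer with $2\le s'<\alpha/(\alpha-1)$. Apply Lemma 3 to the $s'$-tuples contained in an arc of length $AN^{-s'/(s'-1)}$. The limiting probability that such a tuple exists tends to one as $A\to\infty$. The arc has length $o(N^{-\alpha})$, so the Gram matrix of the tuple tends to the matrix of ones. Therefore $\tau_L\ge s'-1-o(1)$ in probability. Taking $s'=s$ proves (i), the case $s=1$ being immediate.

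In case (ii), taking $s'=s-1$ gives $\tau_L\ge s-2-o(1)$. Fix $t>s-2$, and let $\mathcal B_N$ consist of the $s$-tuples whose Gram matrix has norm above $1+t$. Suppose a tuple splits into two nonempty groups, with all correlations between the groups at most $\zeta$ in modulus. Its Gram matrix then has norm at most $s-1+s\zeta$, which is below $1+t$ for small $\zeta$.

It follows that tuples in $\mathcal B_N$ are connected and, by Lemma 7, have diameter $O(N^{-\alpha})$. On the event that all clusters have size at most $s$, we therefore have $\tau_L>t$ exactly when some $s$-tuple of phases lies in $\mathcal B_N$.

The same splitting argument shows that the set defining $\Lambda_s(t)$ is bounded. The set where the norm equals $1+t$ is null. Indeed, it lies in the zero set of the real analytic function
$$\det\big(1+t-(F_\alpha(u_j-u_i))\big),$$
which tends to $t^s\ne0$ as the $u_i$ move apart. Since $\alpha(s-1)=s$, rescaling and Lemma 7 give $N^s|\mathcal B_N|\to\Lambda_s(t)$. Lemma 3 now yields $\tau_L\Rightarrow T$.

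Finally, $0<\Lambda_s(t)<\infty$ for $s-2<t<s-1$, which proves the last assertion. ∎
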